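\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\DLap}{DLap}
\DeclareMathOperator{\csch}{csch}

\title{Short Proofs of the Exact zCDP Bounds\\ for Fundamental Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison and Manurangsi determined the exact zero-concentrated differential privacy (zCDP) parameters of the Laplace mechanism, the discrete Laplace mechanism, $k$-Randomized Response for $k\le 6$, RAPPOR, and the class of bounded range mechanisms. We give short, self-contained proofs of all five results. For Laplace noise, the moments of the likelihood ratio solve a linear differential equation in the shift, and the bound $\eps+e^{-\eps}-1$ follows by taking logarithms and dropping a square. For discrete Laplace noise the equation becomes a recurrence, and dropping the square becomes Jensen's inequality. The remaining bounds are read off term by term from a series. The same argument identifies exactly the $k$ for which the zCDP parameter of $k$-Randomized Response equals its KL divergence.
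\end{abstract}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Mechanism & Tight zCDP bound & Key step & Proved in\\ \hline
Laplace & $\eps+e^{-\eps}-1$ & a square is non-negative & Theorem~\ref{thm:lap}\\ \hline
Discrete Laplace & $\eps\left(1-\frac1\Delta(1-e^{-\eps})\csch(\eps/\Delta)\right)$ & $\log$ is concave & Theorem~\ref{thm:dlap}\\ \hline
$k$-RR, $k\le 6$ & $\frac{\eps(e^\eps-1)}{e^\eps+k-1}$ & $4^n\ge 4n$ & Theorem~\ref{thm:rr}\\ \hline
RAPPOR & $\eps\tanh(\eps/4)$ & $\tanh$ is concave & Proposition~\ref{prop:rappor}\\ \hline
$\eta$-Bounded Range & $\frac{\eta}{e^\eta-1}+\log\frac{e^\eta-1}{\eta}-1$ & Euler's product for $\sinh$ & Theorem~\ref{thm:br}\\ \hline
\end{tabular}
\caption{The five tight bounds of \cite{HM26} and the fact that drives our proof of each. The first four mechanisms are calibrated to $\eps$-DP, and $\Delta$ is the sensitivity.}
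\label{tab:main}
\end{table}

\section{Introduction}

When many differentially private (DP) algorithms \cite{DMNS06} run on the same data, their total cost is often tracked with R\'enyi DP (RDP) \cite{Mir17} or zero-concentrated DP (zCDP) \cite{DR16,BS16}. This makes it useful to know the smallest zCDP parameter of each standard building block.

Every $\eps$-DP mechanism is $(\eps^2/2)$-zCDP \cite{BS16}. Steinke \cite{Ste24} lowered this to $\eps\tanh(\eps/2)$, a value attained by binary Randomized Response (RR). For $\eta$-bounded range mechanisms \cite{DR19,DDR20}, Cesar and Rogers \cite{CR21} obtained $\eta^2/8$. Harrison and Manurangsi \cite{HM26} then proved the exact bounds in Table~\ref{tab:main}. Their Laplace bound settled a conjecture of Wang, and their RAPPOR bound had been stated earlier by Harrison (see \cite{HM26} for both). To our knowledge, theirs are the only previous proofs. We reprove every row of the table, for the full range of parameters, using only calculus and Euler's product for $\sinh$.

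We also obtain one small addition. In \cite{HM26} the formula for $k$-RR is proved for $k\le6$ and disproved for $k$ above an explicit threshold $k^*(\eps)$, with a remark that the method can reach somewhat beyond $6$. We show that the formula holds for all $k\le k^*(\eps)$.

\paragraph{What becomes simpler.}
The proofs in \cite{HM26} subtract the closed form of the R\'enyi divergence from the claimed bound, differentiate, and determine the signs of the resulting expressions. For Laplace noise this is already brief: it takes a factorization of the derivative and a monotonicity lemma for $\sinh(x)/x$. For discrete Laplace noise it takes two derivatives in $\Delta$, a further derivative of a log-ratio, and separate inequalities for three boundary values. For bounded range it takes a mixed derivative in the order and in $\eta$, a factorization, and two hyperbolic inequalities.

Like \cite{HM26}, we analyze both kinds of Laplace noise by varying the shift. The difference is that we work with the equation satisfied by the R\'enyi moment rather than with its closed form. Let $u$ be the logarithm of the moment of order $\alpha$, as a function of the shift. For continuous noise,
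\[
u''+u'=\alpha(\alpha-1)-(u')^2 .
\]
Deleting the last term leaves the equation solved by $\alpha(\alpha-1)(t+e^{-t}-1)$, which is the desired bound. The discrete case works in the same way. For $k$-RR and bounded range we take one derivative in $\alpha$ and compare it with $2\alpha-1$, the derivative of $\alpha(\alpha-1)$.

\paragraph{Borrowed ideas.}
The RDP formulas below come from \cite{Mir17,Ste24,HM26}; we rederive them because each takes only a few lines. Differential equations for moment generating functions were used by Marchal and Arbel \cite{MA17} to find sharp sub-Gaussian constants. Concavity in the \emph{square} of the argument underlies the logistic bound of Jaakkola and Jordan \cite{JJ00}, and Newman \cite{New75} derived Gaussian bounds from products over imaginary zeros. Both ideas appear in Lemma~\ref{lem:sinh}. The chord bound in Section~\ref{sec:br} is the two-point rounding argument of \cite{BS16,Ste24,HM26}.

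\section{Preliminaries}

\subsection{Privacy and Related Tools}

\paragraph{Privacy notions.}
Throughout, $\eps,\eta>0$, and we abbreviate
\[
\beta:=\alpha-1,\qquad\text{so that}\qquad \alpha+\beta=2\alpha-1=\frac{\mathrm d}{\mathrm d\alpha}(\alpha\beta).
\]
All pairs of distributions $P,Q$ in this paper have a likelihood ratio $P/Q$ that is bounded away from $0$ and $\infty$. Hence
\[
K(\alpha):=\log\E_Q\left[(P/Q)^\alpha\right]
\]
is smooth and $K(1)=0$. The R\'enyi divergence of order $\alpha>1$ is $\D_\alpha(P\|Q)=K(\alpha)/\beta$. Its limit as $\alpha\to1$ is the KL divergence $\D_1(P\|Q)=K'(1)$. A \emph{neighboring pair} of a mechanism $M$ is the pair $(P,Q)$ of output distributions of $M$ on two neighboring inputs, in either order.

\begin{definition}[zCDP \cite{BS16}]
A mechanism is \emph{$\rho$-zCDP} if every neighboring pair has $\D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha\ge1$. Equivalently, $K(\alpha)\le\alpha\beta\rho$ for all $\alpha>1$. It is \emph{tightly-$\rho$-zCDP} if $\rho$ is the least such number.
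\end{definition}

\begin{definition}[Bounded range \cite{DR19,DDR20}]
A mechanism is \emph{$\eta$-bounded range ($\eta$-BR)} if, for each neighboring pair, $\log(P/Q)$ lies almost surely in some interval of length $\eta$. The interval may depend on the pair.
\end{definition}

Two observations will be used repeatedly. First, a $\rho$-zCDP bound is tight as soon as one neighboring pair has KL divergence $\rho$. Second, integrating from $1$ shows that for any $C^1$ function $F$ with $F(1)=0$,
\begin{equation}\label{eq:integrate}
F'(\alpha)\le(2\alpha-1)\rho\ \text{ for all }\alpha\ge1
\quad\Longrightarrow\quad
F(\alpha)\le\alpha\beta\rho\ \text{ for all }\alpha\ge1 .
\end{equation}

\paragraph{Sensitivity and noise distributions.}
The sensitivity $\Delta>0$ of a real-valued function $g$ is the maximum of $|g(x)-g(x')|$ over neighboring inputs. The distribution $\Lap(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$ on $\R$. The distribution $\DLap(a)$ has mass $\tanh(a/2)e^{-a|x|}$ at $x\in\Z$.

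\subsection{Two Useful Functions}

The first function is $K$ for binary RR with parameter $a$. The inequality is Steinke's bound for that mechanism \cite{Ste24}, and is a form of the Kearns--Saul inequality \cite{KS98}.

\begin{lemma}\label{lem:binary}
For $a>0$ let $B_a(\alpha)=\log\frac{e^{\beta a}+e^{-\alpha a}}{1+e^{-a}}$. Then $B_a'(1)=a\tanh(a/2)$, and $B_a(\alpha)\le\alpha\beta B_a'(1)$ for all $\alpha\ge1$.
\end{lemma}
\begin{proof}
We have $B_a(\alpha)=\log\cosh((2\alpha-1)a/2)-\log\cosh(a/2)$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$,
\[
B_a'(\alpha)=a\tanh((2\alpha-1)a/2)\le(2\alpha-1)\,a\tanh(a/2).
\]
Now apply \eqref{eq:integrate}.
\end{proof}

The second function is needed only for bounded range. Put $\phi(y)=\log\frac{\sinh y}{y}$, with $\phi(0)=0$.

\begin{lemma}\label{lem:sinh}
For $h>0$ let $G(x)=x\phi(hx)$. Then $G(\alpha)-G(\beta)-G(1)\le\alpha\beta G'(1)$ for all $\alpha\ge1$.
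\end{lemma}
\begin{proof}
Euler's product $\frac{\sinh y}{y}=\prod_{n\ge1}\bigl(1+\frac{y^2}{\pi^2n^2}\bigr)$ gives $G(x)=\sum_{n\ge1}x\log(1+v_nx^2)$, where $v_n=h^2/(\pi n)^2$. As $\sum v_n<\infty$, we may differentiate term by term:
\[
G'(x)=\psi(x^2),\qquad \psi(s):=\sum_{n\ge1}\left(\log(1+v_ns)+\frac{2v_ns}{1+v_ns}\right).
\]
Each term is concave on $[0,\infty)$ and vanishes at $0$. So the slope of $\psi$ over $[\beta^2,\alpha^2]$ is at most its slope over $[0,1]$, which is $\psi(1)$. Since $\alpha^2-\beta^2=2\alpha-1$, this says that $G'(\alpha)-G'(\beta)\le(2\alpha-1)G'(1)$. Now apply \eqref{eq:integrate}.
\end{proof}

\section{Central DP Mechanisms}

Both mechanisms in this section add symmetric noise. A neighboring pair is therefore described, up to translation and reflection, by the size of a shift. We fix $\alpha$ and let the shift vary.

\subsection{Laplace Mechanism}

The $\eps$-DP Laplace mechanism \cite{DMNS06} adds $\Lap(\Delta/\eps)$ noise to a real-valued function of sensitivity $\Delta$. After rescaling, a neighboring pair consists of $P=\Lap(1)$ and its translate $Q$ by some $t\in[0,\eps]$, and $t=\eps$ occurs. Splitting the integral at $0$ and $t$ gives Mironov's formula \cite{Mir17} for the moment $m(t):=e^{K(\alpha)}$:
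\begin{equation}\label{eq:mironov}
m(t)=\frac12\int_\R e^{-\alpha|x|+\beta|x-t|}\,\mathrm dx
=\frac12\left(e^{\beta t}+\frac{e^{\beta t}-e^{-\alpha t}}{\alpha+\beta}+e^{-\alpha t}\right)
=\frac{\alpha e^{\beta t}+\beta e^{-\alpha t}}{\alpha+\beta}.
\end{equation}

\begin{theorem}[{\cite[Theorem 13]{HM26}}]\label{thm:lap}
The $\eps$-DP Laplace mechanism is tightly-$(\eps+e^{-\eps}-1)$-zCDP.
\end{theorem}
\begin{proof}
The exponents $\beta$ and $-\alpha$ in \eqref{eq:mironov} are the roots of $z^2+z=\alpha\beta$, so $m''+m'=\alpha\beta m$. Thus $u=\log m$ satisfies
\[
u''+u'=\alpha\beta-(u')^2\le\alpha\beta,\qquad u(0)=u'(0)=0 .
\]
Multiplying by $e^t$ and integrating gives $u'(t)\le\alpha\beta(1-e^{-t})$. Hence, for $0\le t\le\eps$,
\[
K(\alpha)=u(t)\le\alpha\beta\int_0^\eps(1-e^{-s})\,\mathrm ds=\alpha\beta(\eps+e^{-\eps}-1).
\]
For tightness, \eqref{eq:mironov} gives $m(\eps)=1+\beta(\eps+e^{-\eps}-1)+O(\beta^2)$ as $\beta\to0$. So the pair with $t=\eps$ has KL divergence $\eps+e^{-\eps}-1$.
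\end{proof}

\subsection{Discrete Laplace}

The $\eps$-DP discrete Laplace mechanism \cite{GRS12} adds $\DLap(a)$ noise, with $a=\eps/\Delta$, to an integer-valued function of sensitivity $\Delta$.

\begin{theorem}[{\cite[Theorem 14]{HM26}}]\label{thm:dlap}
For every integer $\Delta\ge1$, the $\eps$-DP discrete Laplace mechanism is tightly-$\rho$-zCDP with $\rho=\eps\left(1-\frac1\Delta(1-e^{-\eps})\csch(\eps/\Delta)\right)$.
\end{theorem}

Write $q=e^{-a}$. For $P=\DLap(a)$ and its translate $Q$ by an integer $d\ge0$, let
\[
m_d=e^{K(\alpha)},\qquad u_d=\log m_d,\qquad \kappa_d=\D_1(P\|Q).
\]
Note that $u_0=\kappa_0=0$. The neighboring pairs have $d\le\Delta$, and $d=\Delta$ occurs.

\subsubsection{RDP Bound Derivation}

In place of a closed form for $m_d$, we record a recurrence.

\begin{lemma}\label{lem:rec}
We have $u_1=B_a(\alpha)$ and, for all $d\ge1$,
\begin{equation}\label{eq:rec}
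\frac{m_{d+1}+q\,m_{d-1}}{1+q}=m_1m_d .
\end{equation}
\end{lemma}
\begin{proof}
For $d\ge0$, summing geometric series over $x<0$, $0\le x<d$ and $x\ge d$ gives
\[
m_d=\frac{1-q}{1+q}\sum_{x\in\Z}q^{\alpha|x|-\beta|x-d|}
=\frac{1-q}{1+q}\left(\frac{q\cdot q^{-\beta d}}{1-q}+\frac{q^{-\beta d}-q^{\alpha d}}{1-q^{\alpha+\beta}}+\frac{q^{\alpha d}}{1-q}\right).
\]
In particular $m_1=(q^{-\beta}+q^\alpha)/(1+q)$, which is the first claim. Moreover, $m_d$ is a linear combination of two geometric sequences whose ratios, $q^{-\beta}$ and $q^{\alpha}$, have sum $(1+q)m_1$ and product $q$. Therefore $m_{d+1}=(1+q)m_1m_d-q\,m_{d-1}$.
\end{proof}

\subsubsection{From RDP to zCDP}

\begin{proof}[Proof of Theorem~\ref{thm:dlap}]
The left side of \eqref{eq:rec} is a weighted average. By concavity of the logarithm, $(u_{d+1}+qu_{d-1})/(1+q)\le u_1+u_d$, that is,
\begin{equation}\label{eq:u}
u_{d+1}-u_d\le q(u_d-u_{d-1})+(1+q)u_1 .
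\end{equation}
At $\alpha=1$, each $m_d$ has value $1$ and $\alpha$-derivative $\kappa_d$. Differentiating \eqref{eq:rec} there shows that the KL divergences obey the same relation with equality:
\begin{equation}\label{eq:kappa}
\kappa_{d+1}-\kappa_d=q(\kappa_d-\kappa_{d-1})+(1+q)\kappa_1 .
\end{equation}
Lemma~\ref{lem:binary} gives $u_1\le\alpha\beta\kappa_1$. By induction, \eqref{eq:u} and \eqref{eq:kappa} then give $u_d-u_{d-1}\le\alpha\beta(\kappa_d-\kappa_{d-1})$ for all $d\ge1$. Summing, we get $u_d\le\alpha\beta\kappa_d$.

It remains to evaluate $\kappa_d$. Starting from $\kappa_1=a\tanh(a/2)=a\frac{1-q}{1+q}$, the solution of \eqref{eq:kappa} is $\kappa_d-\kappa_{d-1}=a\bigl(1-\frac{2q^d}{1+q}\bigr)>0$. So for $d\le\Delta$,
\[
\kappa_d\le\kappa_\Delta=a\Delta-a(1-q^\Delta)\frac{2q}{1-q^2}=\eps-a(1-e^{-\eps})\csch a=\rho .
\]
The mechanism is thus $\rho$-zCDP, and the pair with $d=\Delta$ has KL divergence $\rho$.
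\end{proof}

\section{Local DP Mechanisms}

In this section the input is a single symbol, and any two distinct symbols are neighbors.

\subsection{$k$-Randomized Response}

On an alphabet of size $k\ge2$, the $\eps$-DP $k$-RR mechanism \cite{KBR16} reports the true symbol with probability $e^\eps/(e^\eps+k-1)$ and each other symbol with probability $1/(e^\eps+k-1)$. Following \cite{HM26}, define
\[
k^*(\eps)=\frac{2(e^\eps-1)(e^\eps-1-\eps)}{\eps(e^\eps+1)-2(e^\eps-1)} .
\]

\begin{theorem}\label{thm:rr}
Let $\rho=\frac{\eps(e^\eps-1)}{e^\eps+k-1}$.
\begin{enumerate}
\item[(a)] For $2\le k\le6$, the $\eps$-DP $k$-RR mechanism is tightly-$\rho$-zCDP.
\item[(b)] More generally, it is tightly-$\rho$-zCDP if $k\le k^*(\eps)$, and it is not $\rho$-zCDP if $k>k^*(\eps)$.
\end{enumerate}
\end{theorem}

Part (a) and the second half of (b) are Theorem 17 and Lemma 18 of \cite{HM26}.

\begin{proof}
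Put $x=(2\alpha-1)\eps/2$ and $c=(k-2)e^{-\eps/2}/2$. Every neighboring pair has
\[
K(\alpha)=\log\frac{e^{\alpha\eps}+e^{-\beta\eps}+k-2}{e^\eps+k-1}=\log\frac{\cosh x+c}{\cosh(\eps/2)+c}.
\]
Hence $K'(\alpha)=\eps\sinh x/(\cosh x+c)$. In particular $K'(1)=\rho$, so the bound is tight whenever it holds. Also
\[
\frac{K'(\alpha)}{2\alpha-1}=\frac{\eps^2}{2w(x)},\qquad\text{where } w(x):=\frac{x(\cosh x+c)}{\sinh x}.
\]
By \eqref{eq:integrate}, the mechanism is $\rho$-zCDP if $w$ is non-decreasing on $[\eps/2,\infty)$. The sign of $w'$ is that of
\[
N(x):=w'(x)\sinh^2x=(\sinh x\cosh x-x)-c(x\cosh x-\sinh x)=\sum_{n\ge1}\frac{4^n-2cn}{(2n+1)!}\,x^{2n+1}.
\]

\emph{Part (a).} If $k\le6$ then $c\le2$. Since $4^n\ge4n$, all coefficients of $N$ are non-negative.

\emph{Part (b).} As $4^n/n$ increases to infinity, the coefficients are negative before some index $n_0\ge1$ and non-negative from $n_0$ on. Every term of $N(x)/x^{2n_0+1}$ is then non-decreasing in $x>0$. So if $N(\eps/2)\ge0$, then $N\ge0$ on $[\eps/2,\infty)$ and the bound holds. If $N(\eps/2)<0$, then $K'(\alpha)>(2\alpha-1)\rho$ on some interval $(1,\alpha_0)$, and integrating shows that the bound fails at $\alpha_0$. Finally,
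\[
8e^\eps N(\eps/2)=2(e^\eps-1)(e^\eps-1-\eps)-k\bigl(\eps(e^\eps+1)-2(e^\eps-1)\bigr).
\]
The factor multiplying $k$ is positive because $\tanh(\eps/2)<\eps/2$. Thus $N(\eps/2)\ge0$ exactly when $k\le k^*(\eps)$.
\end{proof}

\subsection{RAPPOR}

Basic $\eps$-DP RAPPOR \cite{EPK14} writes a symbol from an alphabet of size at least two as a one-hot vector. It then flips each bit independently with probability $1/(1+e^{\eps/2})$. The following deduction is the one in \cite{HM26}.

\begin{proposition}[{\cite[Proposition 23]{HM26}}]\label{prop:rappor}
The $\eps$-DP RAPPOR mechanism is tightly-$(\eps\tanh(\eps/4))$-zCDP.
\end{proposition}
\begin{proof}
A neighboring pair consists of two product distributions that differ in exactly two coordinates. Each of these coordinates is binary RR with parameter $\eps/2$. So $K=2B_{\eps/2}$, and Lemma~\ref{lem:binary} gives both $K'(1)=\eps\tanh(\eps/4)$ and $K(\alpha)\le\alpha\beta K'(1)$.
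\end{proof}

\section{$\eta$-Bounded Range Mechanisms}\label{sec:br}

\begin{theorem}[{\cite[Theorem 24]{HM26}}]\label{thm:br}
Let $\rho=\frac{\eta}{e^\eta-1}+\log\frac{e^\eta-1}{\eta}-1$. Every $\eta$-BR mechanism is $\rho$-zCDP, and some $\eta$-BR mechanism is tightly-$\rho$-zCDP.
\end{theorem}

Set $h=\eta/2$ and $G(x)=x\phi(hx)$, as in Lemma~\ref{lem:sinh}. Since $\phi(h)=\log\frac{e^\eta-1}{\eta}-h$ and $h\coth h=h+\frac{\eta}{e^\eta-1}$, the constant in the theorem is
\begin{equation}\label{eq:rho}
\rho=\phi(h)+h\coth h-1=G'(1).
\end{equation}

\subsection{RDP Bound Derivation}

The next bound is the RDP bound of \cite{HM26}, written in terms of $G$. Its exponential is the generalized Kantorovich constant from the theory of reverse Jensen inequalities, and $e^\rho$ is known there as Specht's ratio \cite{FMPS05}.

\begin{lemma}\label{lem:br}
If $\log(P/Q)$ lies in an interval of length $2h$, then $K(\alpha)\le G(\alpha)-G(\beta)-G(1)$ for all $\alpha>1$.
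\end{lemma}
\begin{proof}
Write $P/Q=\lambda W$, where $\lambda>0$ is a constant and $W\in[e^{-h},e^h]$. Then $\E_QW=1/\lambda$. By convexity,
\[
W^\alpha\le\frac{W\sinh(\alpha h)-\sinh(\beta h)}{\sinh h},
\]
because the right side is affine in $W$ and equality holds at $W=e^{\pm h}$. Multiplying by $\lambda^\alpha$ and taking expectations gives
\[
e^{K(\alpha)}\le\alpha r-\beta s,\qquad\text{where } r=\lambda^\beta e^{\phi(\alpha h)-\phi(h)},\quad s=\lambda^\alpha e^{\phi(\beta h)-\phi(h)} .
\]
Bernoulli's inequality $(r/s)^\alpha\ge1+\alpha(r/s-1)$ says that $\alpha r-\beta s\le r^\alpha/s^\beta$. In this ratio $\lambda$ cancels, and its logarithm is $\alpha\phi(\alpha h)-\beta\phi(\beta h)-\phi(h)$.
\end{proof}

\subsection{From RDP to zCDP}

\begin{proof}[Proof of Theorem~\ref{thm:br}]
Lemmas~\ref{lem:br} and~\ref{lem:sinh}, together with \eqref{eq:rho}, give $K(\alpha)\le\alpha\beta\rho$ for every neighboring pair.

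For tightness take $\lambda=\sinh(h)/h$. This is the average of $e^y$ over $[-h,h]$, so $e^{-h}<1/\lambda<e^h$. Let $W\sim Q$ be the two-point distribution on $\{e^{-h},e^h\}$ with mean $1/\lambda$, and define $P$ by $P/Q=\lambda W$. The mechanism on a one-bit input with output distributions $P$ and $Q$ is $\eta$-BR. At both points, $W\log W=Wh\coth h-1/\lambda$. Therefore
\[
\D_1(P\|Q)=\log\lambda+\lambda\,\E_Q[W\log W]=\phi(h)+h\coth h-1=\rho. \qedhere
\]
\end{proof}

\section{Conclusion}

Each of the five tight bounds of \cite{HM26} reduces to a single elementary inequality, once one has the right equation or series for the R\'enyi moment. For the two Laplace mechanisms, the argument also explains why the answer is the KL divergence: the KL divergence solves the linearization of the equation for the log-moment, and the nonlinear part has a favorable sign.

We have not revisited the non-tight estimates that \cite{HM26} gives for $k$-RR with large $k$, and we do not know a closed form for the zCDP parameter when $k>k^*(\eps)$. It would also be interesting to see whether a recurrence like \eqref{eq:rec} can handle the staircase mechanism, another case left open there.

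\end{document}
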